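\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{solvability}{Solvability Condition}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Scale-free Output Synchronization of Heterogeneous Multi-agent Systems
without a Bound on the Input Delays: Exact Conditions for Linear
Time-invariant Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

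\begin{document}
\maketitle

\begin{abstract}
This paper considers networks of non-identical, introspective,
right-invertible linear agents whose outputs must synchronize to the
trajectories of a target model with eigenvalues on the stability boundary. As
in the work of Nojavanzadeh, Liu, Saberi and Stoorvogel, each agent has one
unknown constant delay on all channels from its protocol to its local
pre-compensator, and the protocol can read the delayed signal. Their design
needs a known delay bound $\bar\tau$ with $\bar\tau\omega_{\max}<\pi/2$, where
$\omega_{\max}$ is the largest target frequency. We determine when one
finite-dimensional linear time-invariant protocol works for all delays and all
graphs with a directed spanning tree. This is possible if and only if the
target is nilpotent in continuous time, or has only roots of unity as
eigenvalues in discrete time. We also find the least number of delayed
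channels that such a protocol needs. With a known bound, the exact condition is
$\bar\tau\omega_{\max}<2\pi$ in continuous time, and there is no condition in
discrete time. For diagonalizable targets the same delays can be tolerated
without exchanging protocol variables, provided that continuous-time agents
know a bound on their own in-degree.
\end{abstract}

\section{Introduction}

Synchronization of a multi-agent system (MAS) means that agents which interact
only with their neighbors come to follow one common trajectory. The problem
arises in vehicle formations, robot teams and sensor networks, see the survey
\cite{cao}. A protocol is called scale-free if it is designed without knowledge
of the graph or of the number of agents.

In a heterogeneous network the agents have different models, and it is their
outputs that are synchronized. The common trajectory then comes from a model
shared by all agents \cite{wieland}, which we call the target model.
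Introspective agents, which measure part of their own state, can be matched to
a prescribed target by local feedback if they are right-invertible \cite{yang}.

Input delays restrict the possible trajectories. Delay bounds for integrators
were obtained in \cite{olfati,tian}, and low-gain protocols for identical
higher-order agents in \cite{wang,zhang}. Scale-free protocols for unknown
non-uniform delays were given in \cite{liu} for identical agents, and by
Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{source} for heterogeneous
agents. Both designs are tuned to a known delay bound $\bar\tau$, even when
$\omega_{\max}=0$, and both require
\begin{equation}\label{old}
\bar\tau\omega_{\max}<\pi/2 .
\end{equation}
Time-varying delays are treated in \cite{jiang} by matrix inequalities that
also involve a delay bound; for heterogeneous agents the resulting errors are
bounded. A phase condition at the target frequencies appears in the analysis of
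delayed links in \cite{barkai}.

For a single feedback loop, Middleton and Miller \cite{middleton} showed that
poles at $\pm\jj\omega$ limit the delay margin of linear time-invariant (LTI)
controllers to $2\pi/\omega$, and that this is tight in a special case. The
constant $2\pi$ below is therefore not new. Periodic controllers can reach any
prescribed margin \cite{miller}, and adaptive gains regulate certain plants
without any knowledge of the delay \cite{wei}.

In this paper we keep the architecture of \cite{source} and its class of
finite-dimensional LTI protocols, but we let the designer choose the dimension
of the delayed signal. Our main purpose is to remove the delay bound. For
constant delays, graphs with a directed spanning tree, and targets with
eigenvalues on the stability boundary, we prove the following.
\begin{itemize}
\item One protocol works for all delays if and only if the target is nilpotent
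(continuous time) or its eigenvalues are roots of unity (discrete time). Thus
polynomial trajectories of any degree are allowed, and so are periodic
sequences of any period. The exponential rate of convergence does not depend on
the delays. The criterion extends to every unbounded set of delays that
contains zero.
\item The least number of delayed scalar channels for a protocol that works
for all delays is $\max_\lambda b_\lambda\mu_\lambda$. Here $\mu_\lambda$ is
the multiplicity of the target eigenvalue $\lambda$, and $b_\lambda$ is its
order as a root of unity ($b_0=1$ in continuous time).
\item When a bound is known, \eqref{old} can be replaced by the necessary and
sufficient condition $\bar\tau\omega_{\max}<2\pi$ in continuous time, and it
can be dropped in discrete time.
\item For diagonalizable targets, the conditions for all delays and for a known
bound remain sufficient when the network supplies only relative outputs.
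Continuous-time agents then need a bound on their own in-degree.
\end{itemize}
The main device is to send a signal through the unknown delay several times and
to extrapolate from the delayed copies. The extrapolation weights do not depend
on the delay. They generalize Newton's binomial weights, which are used with a
designed delay line in high-order repetitive control \cite{steinbuch}. Other
borrowed ideas are credited where they are used.

\subsection*{Notations and definitions}

We write $\jj=\sqrt{-1}$ and $\N=\{0,1,\dots\}$. The symbol $s$ stands for the
time derivative in continuous time, for the forward shift in discrete time, and
for the corresponding complex variable. We put
\[
\begin{array}{lll}
\U=\{\re s\ge0\}, & \delta_\tau(s)=e^{-s\tau} & \text{in continuous time},\\
\U=\{|s|\ge1\}, & \delta_\tau(s)=s^{-\tau} & \text{in discrete time}.
\end{array}
\]
A matrix, a polynomial or a proper rational matrix is \emph{stable} if it has
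no eigenvalue, zero or pole in $\U$, respectively. For signals, $f\simeq g$
means that $f-g$ decays exponentially.

A \emph{mode} at $\lambda$ is a signal with $(s-\lambda)^kf=0$ for some $k$. If
$H$ is analytic at $\lambda$, then $H(s)f$ denotes the Taylor polynomial of $H$
at $\lambda$ of degree $k-1$, applied to $f$. In particular,
$\delta_\tau(s)f=f(\cdot-\tau)$. A finite sum of modes at points of $\U$ is
called \emph{persistent}, and $H(s)$ acts on it term by term.

A weighted graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$
indicates an edge from node $j$ to node $i$. Its in-degrees are
$d_{in}(i)=\sum_ja_{ij}$, and its Laplacian is $L=\diag\{d_{in}(i)\}-[a_{ij}]$.
A \emph{root} is a node with a directed path to every other node. The set of
graphs with $N$ nodes that have a root, or equivalently a directed spanning
tree, is denoted by $\mathbb G^N$.

\section{Problem Formulation}

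The network consists of $N$ agents
\begin{equation}\label{agent}
sx_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^mx_i,
\end{equation}
where $y_i\in\R^p$ is the output to be synchronized and $z_i$ is a local
measurement. In continuous time the network provides agent $i$ with
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=1}^Na_{ij}(y_i-y_j),\qquad
\hat\zeta_i=\sum_{j=1}^Na_{ij}(\eta_i-\eta_j),
\end{equation}
where $\eta_j$ is a variable of the protocol of agent $j$. In discrete time,
$a_{ij}$ in \eqref{zeta} is replaced by the entry $d_{ij}$ of the row
stochastic matrix $D=I-\diag\{1+d_{in}(i)\}^{-1}L$.

As in \cite{source}, a protocol has two modules. The network module produces a
signal $v_i\in\R^{r_i}$, which reaches the pre-compensator after an unknown
constant delay $\tau_i$. We write $v_i^\tau(t)=v_i(t-\tau_i)$ and call $r_i$
the \emph{number of delayed channels}. The pre-compensator has the form
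\begin{equation}\label{pre}
s\xi_i=A_{i,h}\xi_i+B_{i,h}z_i+E_{i,h}v_i^\tau,\qquad
u_i=C_{i,h}\xi_i+D_{i,h}v_i^\tau,
\end{equation}
so the local loop from $z_i$ to $u_i$ is not delayed. The network module has
the form
\begin{equation}\label{net}
\begin{aligned}
s\chi_i&=A_{i,c}\chi_i+B_{i,c}\col(\zeta_i,\hat\zeta_i,v_i^\tau,z_i,\xi_i),\\
v_i&=F_{i,c}\chi_i,\qquad \eta_i=H_{i,c}\chi_i+J_{i,c}v_i^\tau .
\end{aligned}
\end{equation}
All matrices are real and constant. The position of the delay and the access to
$v_i^\tau$ are those of \cite[eqs.~(16), (17), (28)]{source}. Our designs do
not use $z_i$ or $\xi_i$ in \eqref{net}; admitting them only strengthens the
impossibility results.

\begin{definition}
A \emph{target model} is an observable real pair $(C,A)$, with
$C\in\R^{p\times n}$ and $n\ge1$, such that the spectrum $\Lambda$ of $A$ lies
on the boundary $\partial\U$. We write $\mu_\lambda$ for the algebraic
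multiplicity of $\lambda\in\Lambda$, and $E(t)$ for $e^{At}$ in continuous time
and $A^t$ in discrete time. The largest target frequency is
$\omega_{\max}=\max|\lambda|$ in continuous time and
$\omega_{\max}=\max|\arg\lambda|$ in discrete time.

A \emph{delay set} is a subset $\cT$ of $[0,\infty)$ (of $\N$ in discrete time)
that contains $0$. Its \emph{phase set} at $\lambda\in\Lambda$ is the subset
$\Theta_\lambda=\{\delta_\tau(\lambda):\tau\in\cT\}$ of the unit circle. The
number of elements of $\Theta_\lambda$, possibly infinite, is denoted by
$b_\lambda$.
\end{definition}

\begin{problem}\label{prob}
Let a target model and a delay set be given. The \textbf{scalable output
synchronization problem} is to find for each agent a protocol \eqref{pre},
\eqref{net}, using only its own model, $(C,A)$ and $\cT$, such that the
following hold for every $N$, every graph in $\mathbb G^N$ and all
$\tau_1,\dots,\tau_N\in\cT$.
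\begin{enumerate}
\item[(a)] For every initial condition there is $w_0\in\R^n$ such that
$y_i(t)-CE(t)w_0\to0$ for all $i$.
\item[(b)] Every $w_0\in\R^n$ occurs in (a) for some initial condition.
\end{enumerate}
\end{problem}

\begin{remark}
Property (a) implies $y_i-y_j\to0$. Property (b) excludes the trivial solution
in which each agent is stabilized on its own. In \cite{source} it is not part
of the problem statement, but it is built into the design. That paper also
allows stable eigenvalues in the target. They have no effect on (a) or (b), so
we have removed them.
\end{remark}

We use three of the four assumptions made on the agents in \cite{source}.

\begin{assumption}\label{ass}
For each agent, $(A_i,B_i)$ is stabilizable, $(C_i^m,A_i)$ is detectable, and
$C_i(sI-A_i)^{-1}B_i$ has a rational right inverse.
\end{assumption}

Our main result is the following.

\begin{solvability}\label{main}
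Consider agents \eqref{agent} satisfying Assumption \ref{ass}, a target model
$(C,A)$ and a delay set $\cT$.
\begin{enumerate}
\item If $\cT$ is unbounded, Problem \ref{prob} is solvable if and only if
$b_\lambda<\infty$ for all $\lambda\in\Lambda$. For $\cT=[0,\infty)$ in
continuous time, this means that $A$ is nilpotent. For $\cT=\N$ in discrete
time, it means that all eigenvalues of $A$ are roots of unity.
\item Suppose that $\cT$ is unbounded and closed under addition, and that the
problem is solvable. Then, for every agent, the least possible number of
delayed channels is
\begin{equation}\label{rstar}
r^*=\max_{\lambda\in\Lambda}b_\lambda\mu_\lambda .
\end{equation}
\item In continuous time with $\cT=[0,\bar\tau)$, $0<\bar\tau<\infty$, the
problem is solvable if and only if $\bar\tau\omega_{\max}<2\pi$. In discrete
time it is solvable for every finite $\cT$.
\end{enumerate}
\end{solvability}

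\begin{proof}
Parts 1 and 2 follow from Theorems \ref{thm-unb} and \ref{thm-nec} below, and
part 3 from Theorems \ref{thm-bd} and \ref{thm-2pi}. For the special cases in
part 1, note that $\{e^{-\lambda\tau}:\tau\ge0\}$ is finite exactly when
$\lambda=0$, and $\{\lambda^{-\tau}:\tau\in\N\}$ is finite exactly when
$\lambda$ is a root of unity.
\end{proof}

\section{Protocol Design}

\subsection*{Architecture of the protocol}

The two modules have the following tasks.
\begin{enumerate}
\item The pre-compensator makes $y_i$ follow a local reference
$\sigma_i\in\R^p$ whenever $\sigma_i$ approaches a target trajectory.
\item The network module agrees with its neighbors on a target trajectory. It
encodes this trajectory in $v_i$ so that $\sigma_i$, which is computed from
$v_i^\tau$, reproduces it without lag.
\end{enumerate}
From now on, $O_\lambda$ denotes a function that is $O((s-\lambda)^n)$ as
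$s\to\lambda$. Such a function annihilates the modes at $\lambda$ of any
solution of $sw=Aw$.

\subsection{Designing pre-compensators}

\begin{lemma}\label{lem-pre}
Under Assumption \ref{ass}, there is a finite-dimensional LTI controller with
inputs $z_i,\sigma_i$ and output $u_i$, strictly proper in $z_i$, with the
following property. The compensated agent is the direct sum of a stable system
and a system with spectrum in $\Lambda$ that does not affect $y_i$. Its
transfer matrix $G_i$ from $\sigma_i$ to $y_i$ is stable and strictly proper,
and $G_i=I+O_\lambda$ for all $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
Choose $K_i$ and $F_i$ such that $A_i+B_iK_i$ and $A_i-F_iC_i^m$ are stable,
and apply
\[
s\hat x_i=A_i\hat x_i+B_iu_i+F_i(z_i-C_i^m\hat x_i),\qquad
u_i=K_i\hat x_i+u_i'.
\]
The result is a stable system, whose transfer matrix from $u_i'$ to $y_i$ is
\[
P_i=C_i(sI-A_i)^{-1}B_i\,[I-K_i(sI-A_i)^{-1}B_i]^{-1}.
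\]
Hence $P_i$ has a real rational right inverse $P_i^+$.

Let $m(s)=\prod_{\lambda\in\Lambda}(s-\lambda)$, and choose $l$ such that
$m^lP_i^+$ has no pole in $\Lambda$. Let $d$ be a real stable polynomial of
degree $n|\Lambda|+n$. By Hermite interpolation there is a unique polynomial
matrix $X_i$ of degree less than $(l+n)|\Lambda|$ such that
$X_i-m^ldP_i^+=O((s-\lambda)^{l+n})$ for all $\lambda\in\Lambda$. By uniqueness
it is real. Put $R_i=X_i/(m^ld)$ and $u_i'=R_i(s)\sigma_i$, using a minimal
realization. Then $G_i=P_iR_i$ satisfies $G_i-I=P_i(R_i-P_i^+)=O_\lambda$. In
particular $G_i$ has no pole in $\Lambda$, so it is stable.

The cascade of a controllable system followed by a stable one is stabilizable
by the Hautus test. Split it into a stable part and a part with spectrum in
$\Lambda$. The second part is controllable, and its transfer matrix is zero
because $G_i$ is stable. Hence its output matrix is zero.
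\end{proof}

By Lemma \ref{lem-delay} in the Appendix,
\begin{equation}\label{follow}
\sigma_i\simeq CE(t)w_0\quad\Longrightarrow\quad y_i\simeq CE(t)w_0 .
\end{equation}

\subsection{Designing collaborative protocols for compensated agents}

Let $J=I$ in continuous time and $J=A$ in discrete time. Following
\cite{scardovi,wieland}, each network module contains the reference generator
\begin{equation}\label{gen}
sw_i=Aw_i-J\hat\zeta_i,\qquad \eta_i=w_i .
\end{equation}
The transition matrix of the stacked generators is $e^{-Lt}\otimes E(t)$ or
$D^t\otimes E(t)$. For a graph in $\mathbb G^N$, the first factor converges
exponentially to $\mathbf 1\varpi\T$ for some probability vector $\varpi$. The
second factor grows at most polynomially. Therefore
\begin{equation}\label{agree}
w_i\simeq E(t)w_0\quad\text{for all }i,\qquad w_0=\sum_j\varpi_jw_j(0),
\end{equation}
and every $w_0$ occurs. It remains to carry this trajectory across the delay.

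\subsubsection{Delays without a bound}\label{sec-unb}

Assume that all $b_\lambda$ are finite. Index the complex Jordan blocks of $A$
by $\beta$, with eigenvalues $\lambda_\beta$ and sizes $k_\beta$. There are row
vectors $c_\beta$ with $c_\beta(A-\lambda_\beta I)^{k_\beta}=0$ such that the
rows $c_\beta(A-\lambda_\beta I)^l$, $0\le l<k_\beta$, form a basis. We take
$c_\beta$ real for real eigenvalues, and conjugate for conjugate blocks. Expand
\[
C=\sum_\beta\sum_{l<k_\beta}\gamma_{\beta l}\,c_\beta(A-\lambda_\beta I)^l
\quad\text{and put}\quad
\Gamma_\beta(s)=\sum_{l<k_\beta}\gamma_{\beta l}(s-\lambda_\beta)^l ,
\]
where $\gamma_{\beta l}\in\C^p$. For a block with eigenvalue $\lambda$, let
$\ell_\beta=b_\lambda k_\beta$ and define weights $\alpha_{\beta l}$ by
\begin{equation}\label{weights}
\sum_{l=1}^{\ell_\beta}\alpha_{\beta l}x^l
=1-\prod_{\theta\in\Theta_\lambda}(1-x/\theta)^{k_\beta}.
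\end{equation}

For each $\lambda$, assign to the blocks with eigenvalue $\lambda$ disjoint
strings $e_{\beta1},\dots,e_{\beta\ell_\beta}$ of consecutive standard basis
vectors of $\R^{r^*}$. This is possible because their total length is
$b_\lambda\mu_\lambda\le r^*$. Conjugate blocks receive the same string. With
sums over the blocks with eigenvalue $\lambda$, define
\[
U_\lambda=\sum_\beta e_{\beta1}c_\beta,\qquad
M_\lambda=\sum_\beta\sum_{l=1}^{\ell_\beta-1}e_{\beta,l+1}e_{\beta l}\T,\qquad
V_\lambda(s)=\sum_\beta\sum_{l=1}^{\ell_\beta}
\alpha_{\beta l}\Gamma_\beta(s)e_{\beta l}\T .
\]
Different eigenvalues share the channels and are separated by filters. Let
$\Pi_\lambda$ be the unique function with the denominator $d$ from the proof of
Lemma \ref{lem-pre}, and a numerator of degree less than $n|\Lambda|$, such
that
\[
\Pi_\lambda=1+O_\lambda,\qquad
\Pi_\lambda=O_{\lambda'}\quad\text{for }\lambda'\in\Lambda\setminus\{\lambda\}.
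\]
The matrices $U=\sum_\lambda\Pi_\lambda U_\lambda$,
$M=\sum_\lambda\Pi_\lambda M_\lambda$ and $V=\sum_\lambda\Pi_\lambda V_\lambda$
are stable and strictly proper, and they are real by conjugate symmetry. We use
\begin{equation}\label{prot-unb}
v_i=U(s)w_i+M(s)v_i^\tau,\qquad \sigma_i=V(s)v_i^\tau ,
\end{equation}
where each nonzero entry has its own minimal realization. The first equation
belongs to the network module and the second to the pre-compensator.

\begin{theorem}\label{thm-unb}
Consider agents \eqref{agent} satisfying Assumption \ref{ass}, and suppose that
$b_\lambda<\infty$ for all $\lambda\in\Lambda$. Then \eqref{gen},
\eqref{prot-unb} and the controllers of Lemma \ref{lem-pre} solve Problem
\ref{prob} with $r_i=r^*$. The convergence in (a) is exponential, with an
exponent that does not depend on the delays.
\end{theorem}

\begin{proof}
\textbf{Step 1 (stability).} Since $M$ is strictly lower triangular,
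\eqref{prot-unb} is a connection of stable filters and pure delays without any
loop. It is therefore exponentially stable for every delay $\tau$. Its transfer
matrix from $w_i$ to $\sigma_i$ is
$H_\tau=\sum_{l=1}^{r^*}\delta_\tau^lVM^{l-1}U$. Near $\lambda\in\Lambda$,
\begin{equation}\label{Hloc}
H_\tau=\sum_{l=1}^{r^*}\delta_\tau^lV_\lambda M_\lambda^{l-1}U_\lambda+O_\lambda
=\sum_{\beta:\,\lambda_\beta=\lambda}\Gamma_\beta
\Big(\sum_{l=1}^{\ell_\beta}\alpha_{\beta l}\delta_\tau^l\Big)c_\beta+O_\lambda .
\end{equation}

\textbf{Step 2 (extrapolation).} Let $w(t)=E(t)w_0$ and $f_\beta=c_\beta w$.
Then
\[
(s-\lambda_\beta)^{k_\beta}f_\beta=0,\qquad
Cw=\sum_\beta\Gamma_\beta(s)f_\beta .
\]
Let $\tau\in\cT$ and substitute $x=\delta_\tau(s)$ in \eqref{weights}. The
factor with $\theta=\delta_\tau(\lambda_\beta)$ vanishes to order at least
$k_\beta$ at $s=\lambda_\beta$, so the product annihilates $f_\beta$. Thus
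\begin{equation}\label{extrap}
\sum_{l=1}^{\ell_\beta}\alpha_{\beta l}f_\beta(t-l\tau)=f_\beta(t)
\qquad\text{for every }\tau\in\cT .
\end{equation}
Write $w=\sum_\lambda w^\lambda$, where $w^\lambda$ is a mode at $\lambda$. We
have $c_\beta w^\lambda=f_\beta$ when $\lambda_\beta=\lambda$. By \eqref{Hloc}
and \eqref{extrap},
$H_\tau(s)w^\lambda=\sum_{\lambda_\beta=\lambda}\Gamma_\beta(s)f_\beta$.
Summing over $\lambda$ gives $H_\tau(s)w=Cw$.

\textbf{Step 3 (conclusion).} By \eqref{agree} and Lemma \ref{lem-delay},
$\sigma_i\simeq CE(t)w_0$. Now \eqref{follow} gives (a) and (b). The transient
in \eqref{agree} does not involve the delays, and it passes through a loop-free
connection of fixed stable systems and pure delays. A pure delay does not
change the decay exponent of a signal, which proves the last claim.
\end{proof}

\subsubsection{Delays with a known bound}

Assume that $\cT$ is bounded and that no $\Theta_\lambda$ is dense in the unit
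circle. Lemma \ref{lem-Q} in the Appendix gives a stable strictly proper scalar
filter $Q$ with
\begin{equation}\label{Qprop}
Q=1+O_\lambda\ \ (\lambda\in\Lambda),\qquad
\inf_{s\in\U,\ \tau\in\cT}|1-Q(s)+\delta_\tau(s)Q(s)|>0 .
\end{equation}
With a minimal realization of $Q$ in each of the $p$ components, we use
\begin{equation}\label{prot-bd}
v_i=Q(s)\,(Cw_i+v_i-v_i^\tau),\qquad \sigma_i=\re v_i^\tau .
\end{equation}
The filter is real, except possibly in discrete time when $-1\in\Lambda$. In
that case the real and imaginary parts of $v_i$ are sent as separate channels.

\begin{theorem}\label{thm-bd}
Consider agents \eqref{agent} satisfying Assumption \ref{ass}. Suppose that
$\cT$ is bounded and that no $\Theta_\lambda$ is dense in the unit circle. Then
\eqref{gen}, \eqref{prot-bd} and the controllers of Lemma \ref{lem-pre} solve
Problem \ref{prob} with $r_i=p$, or with $r_i=2p$ in discrete time if
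$-1\in\Lambda$. The hypothesis holds in continuous time if
$\cT\subseteq[0,\bar\tau]$ and $\bar\tau\omega_{\max}<2\pi$, and in discrete
time for every finite $\cT$.
\end{theorem}

\begin{proof}
Let $A_Q$ be the state matrix of $Q$. Each component of \eqref{prot-bd} has the
characteristic function $\det(sI-A_Q)(1-Q+\delta_{\tau_i}Q)$, which has no zero
in $\U$. The transfer function from $Cw_i$ to $v_i^\tau$ is
\begin{equation}\label{Tbd}
\frac{\delta_{\tau_i}Q}{1-Q+\delta_{\tau_i}Q}
=1-\frac{1-Q}{1-Q+\delta_{\tau_i}Q}=1+O_\lambda .
\end{equation}
Lemma \ref{lem-delay} and \eqref{agree} give $v_i^\tau\simeq CE(t)w_0$. This
trajectory is real, so \eqref{follow} yields (a) and (b). In the two cases
mentioned last, $\Theta_\lambda$ lies in an arc of length
$\bar\tau\omega_{\max}<2\pi$ or is finite.
\end{proof}

\subsection{Designing protocols without localized information exchange}

We now dispense with $\hat\zeta_i$. Scale-free protocols of this kind for
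identical delay-free agents are studied in \cite{noncollab}. Our energy
estimate follows the input-feedforward passivity argument of Proskurnikov and
Mazo \cite{proskurnikov}, and Case II below has the structure of a Smith
predictor \cite{smith}.

Let $A$ be diagonalizable over $\C$. After a real change of basis, $A\T=-A$ in
continuous time and $A\T A=I$ in discrete time. In continuous time we assume
that agent $i$ knows a positive number $\bar d_i\ge d_{in}(i)$, and we put
$\bar\zeta_i=\zeta_i/\bar d_i$ and $D=I-\diag\{\bar d_i\}^{-1}L$. In discrete
time we put $\bar\zeta_i=\zeta_i$. In both cases $D=[d_{ij}]$ is row stochastic
and $\bar\zeta_i=y_i-\sum_jd_{ij}y_j$. We replace \eqref{gen} by
\begin{equation}\label{gen2}
sw_i=Aw_i-\eps_iJC\T\tilde\zeta_i ,
\end{equation}
and complete the protocol in one of two ways.

\medskip\noindent
\emph{Case I: $\cT$ is bounded and no $\Theta_\lambda$ is dense.} We use
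\eqref{prot-bd} and $\tilde\zeta_i=\bar\zeta_i$. For the analysis, put $b=0$
and $\tilde y_i=y_i$, and let $T_i$ be $G_i$ multiplied by \eqref{Tbd}.

\medskip\noindent
\emph{Case II: $\cT$ is closed under addition and all $b_\lambda$ are finite.}
Then $\Theta_\lambda$ is finite and closed under multiplication, so it is the
group of $b_\lambda$-th roots of unity. Let $b$ be the least common multiple of
the $b_\lambda$. Since $A$ is diagonalizable, $E(b\tau)=I$ for all
$\tau\in\cT$. With $\Pi=\sum_\lambda\Pi_\lambda$, $T_i=G_i\Pi^b$ and
$v_i=\col(v_{i,1},\dots,v_{i,b})$, we use stable realizations of
\begin{equation}\label{smith}
\begin{gathered}
v_{i,1}=\Pi(s)Cw_i,\qquad v_{i,l+1}=\Pi(s)v_{i,l}^\tau\ \ (1\le l<b),\qquad
\sigma_i=v_{i,b}^\tau,\\
\hat y_i=G_i(s)v_{i,b}^\tau,\qquad \tilde y_i=T_i(s)Cw_i,\qquad
\tilde\zeta_i=\bar\zeta_i-\hat y_i+\tilde y_i .
\end{gathered}
\end{equation}

In both cases the number
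\[
\gamma_i=\sup_{\tau_i\in\cT}\ \sup_{s\in\U}
\big\|(T_i(s)-I)C(sI-A)^{-1}JC\T\big\|
\]
is finite. In Case II this holds because $T_i=I+O_\lambda$ is stable and
independent of the delay. In Case I it follows from \eqref{Qprop} and
$T_i-I=(G_i-I)-G_i(1-Q)/(1-Q+\delta_{\tau_i}Q)$. Note that $\gamma_i$ does not
depend on the graph or on the other agents.

\begin{theorem}\label{thm-non}
Consider agents \eqref{agent} satisfying Assumption \ref{ass} and a target
model with $A$ diagonalizable. Let $\cT$ be as in Case I or Case II. In
continuous time, let each agent know a bound $\bar d_i$ on its in-degree. If
$0<\eps_i(2\gamma_i+\|C\|^2)\le1/4$, then the above protocol, together with the
controllers of Lemma \ref{lem-pre}, achieves (a) and (b) for every $N$, every
graph in $\mathbb G^N$ and all delays in $\cT$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (reduction).} For any $w_0$, set $w_i=E(t)w_0$ for all $i$, and
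put the stable subsystems driven by $w_i$ in steady state. Then
$y_i=\tilde y_i=CE(t)w_0$, and also $\hat y_i=y_i$ in Case II. Hence
$\tilde\zeta_i=0$ and \eqref{gen2} holds. We call these persistent solutions
\emph{synchronous}. They prove (b).

By Lemma \ref{lem-delay}, it suffices to prove (a) for real persistent
solutions. These satisfy
\begin{equation}\label{exact}
y_i(t)=\tilde y_i(t-b\tau_i),\qquad
\tilde\zeta_i=\tilde y_i-\sum_jd_{ij}y_j .
\end{equation}
In Case I this is the definition. In Case II, the differences $y_i-\hat y_i$
and $y_i-\tilde y_i(\cdot-b\tau_i)$ compare exponentially stable systems with
the same input and the same transfer matrix. They decay and are persistent, so
they vanish.

\textbf{Step 2 (energy estimate).} Norms and inner products of signals are
taken in $L_2$ or $\ell_2$ over $0\le t<t_1$. The letter $c$ denotes constants
that may depend on the solution but not on $t_1$. Since $A$ is skew-symmetric
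or orthogonal, the evolution of $w_i\T w_i$ under \eqref{gen2} gives
\[
2\langle Cw_i,\tilde\zeta_i\rangle\le c+\eps_i\|C\|^2\|\tilde\zeta_i\|^2 .
\]
Split $w_i$ into $E(t)w_i(0)$ and the forced response of \eqref{gen2}. Because
$T_i=I+O_\lambda$, the first part and the initial conditions of the stable
subsystems contribute an exponentially decaying term to $\tilde y_i-Cw_i$. The
second part is bounded through $\gamma_i$, so
\[
\|\tilde y_i-Cw_i\|\le c+\eps_i\gamma_i\|\tilde\zeta_i\| .
\]
If $Q$ is complex, this bound is preserved by taking real parts. By the choice
of $\eps_i$, we get
$2\langle\tilde y_i,\tilde\zeta_i\rangle
\le c+c\|\tilde\zeta_i\|+\frac14\|\tilde\zeta_i\|^2$, which is at most
$c+\frac12\|\tilde\zeta_i\|^2$ for a larger $c$. Using \eqref{exact} and
convexity,
\begin{equation}\label{energy}
\|\tilde y_i\|^2+\tfrac12\|\tilde\zeta_i\|^2
\le\|\tilde y_i-\tilde\zeta_i\|^2+c
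\le\sum_jd_{ij}\|y_j\|^2+c
\le\sum_jd_{ij}\|\tilde y_j\|^2+c .
\end{equation}

\textbf{Step 3 (roots).} Let $\mathcal R$ be the set of roots. No edge enters
$\mathcal R$ from outside, and the restriction of $D$ to $\mathcal R$ is
irreducible and stochastic. Sum \eqref{energy} over $\mathcal R$, weighted by
the positive left Perron vector. The terms $\|\tilde y_i\|^2$ cancel, so
$\|\tilde\zeta_i\|$ is bounded in $t_1$ for $i\in\mathcal R$. Being persistent,
these $\tilde\zeta_i$ vanish. Hence $w_i=E(t)w_i(0)$ and $\tilde y_i=Cw_i$ on
$\mathcal R$. Since $E(b\tau_i)=I$, \eqref{exact} gives
$y_i=\tilde y_i=\sum_jd_{ij}y_j$ on $\mathcal R$. By irreducibility, all these
outputs equal one trajectory $CE(t)w_0$.

\textbf{Step 4 (other agents).} Subtract the synchronous solution belonging to
$w_0$. The new solution has $\tilde y_i=0$ on $\mathcal R$ and again satisfies
\eqref{energy}. Let $Y$ collect the numbers $\|\tilde y_i\|^2$ for
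$i\notin\mathcal R$, and let $D'$ be the corresponding principal submatrix of
$D$. Then $(I-D')Y\le c\mathbf 1$. Every node is reachable from $\mathcal R$,
so $D'$ has spectral radius less than one and $(I-D')^{-1}$ has nonnegative
entries. Thus $Y$ is bounded in $t_1$, and all outputs of the new solution
vanish. This proves (a).
\end{proof}

\section{Necessity of the Solvability Conditions}

The obstructions already occur for two agents, whatever their models. We treat
the delay as a second complex variable, as is customary in delay-independent
stability \cite{kamen}. Internal stability of the protocol is not assumed.

\begin{lemma}\label{lem-red}
Suppose that Problem \ref{prob} is solved, and that some agent uses $r$ delayed
channels. Then there are coprime polynomials $\psi,q\in\C[s,x]$ such that:
\begin{enumerate}
\item[(i)] $q$ is monic in $s$, and $\psi$ has degree at most $r$ in $x$;
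\item[(ii)] $\psi(s,0)/q(s,0)$ has a pole of order exactly $\mu_\lambda$ at
each $\lambda\in\Lambda$;
\item[(iii)] for $\tau\in\cT$, the function
$\psi(s,\delta_\tau(s))/q(s,\delta_\tau(s))$ has no pole in $\U$;
\item[(iv)] $q$ has only finitely many zeros in
$\mathcal X=\{(s,\delta_\tau(s)):s\in\U,\ \tau\in\cT\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $N=2$, $a_{21}=1$, $a_{12}=0$, $\tau_1=0$ and $\tau_2=\tau$, with the given
agent as agent 2. Agent 1 with its protocol is an autonomous finite-dimensional
system that does not depend on $\tau$. Choose $K$ such that $A-KC$ is stable.
By (b), for each column $K_l$ of $K$ this system has a solution with
$y_1-CE(t)K_l\to0$. Its persistent part is a solution with $y_1=CE(t)K_l$
exactly. We place these $p$ solutions side by side as columns.

With $X=\col(x_2,\xi_2,\chi_2)$, agent 2 has the form
\[
sX=\mathcal AX+\mathcal Bv_2^\tau+\mathcal H\col(y_1,\eta_1),\qquad
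v_2=\mathcal FX,\qquad y_2=\mathcal CX,
\]
where $\mathcal B$ has $r$ columns. Without the term $\mathcal Bv_2^\tau$, the
pair $(x_2,\xi_2)$ is autonomous. Hence
$\mathcal C(sI-\mathcal A)^{-1}\mathcal H=0$.

Start agent 2 from zero initial data. We use the Laplace transform, or
$f\mapsto\sum_{t\ge0}f(t)s^{-t-1}$ in discrete time. The transform $\Xi(s)$ of
$\mathcal H\col(y_1,\eta_1)$ is rational and independent of $\tau$. Put
\[
\Psi(s,x)=I+C(sI-A)^{-1}K
-\mathcal C(sI-\mathcal A-x\mathcal B\mathcal F)^{-1}\Xi(s).
\]
Then $\Psi(s,\delta_\tau(s))-I$ is the transform of $y_1-y_2$, which tends to
zero by (a). The transform of such a signal is analytic in the interior of
$\U$, and it is $o(1/\operatorname{dist}(s,\partial\U))$ near the boundary.
Hence $\Psi(s,\delta_\tau(s))$ has no pole in $\U$.

By the Schur complement formula,
\[
\det\Psi(s,x)=\frac{1}{\det(sI-\mathcal A-x\mathcal B\mathcal F)}
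\det\begin{pmatrix}
sI-\mathcal A-x\mathcal B\mathcal F&\Xi(s)\\
\mathcal C&I+C(sI-A)^{-1}K
\end{pmatrix}.
\]
The last determinant is a polynomial in $x$ with coefficients rational in $s$.
Its degree is at most $r$, because $\mathcal B\mathcal F$ has rank at most $r$.
Clear denominators with a monic polynomial in $s$, and cancel common factors to
get $\det\Psi=\psi/q$. A divisor of a polynomial that is monic in $s$ is itself
monic in $s$, up to a constant. This gives (i). It also shows, by letting
$s\to+\infty$, that neither $q$ nor a cancelled factor vanishes identically on
$x=0$ or on $x=\delta_\tau(s)$. Thus (iii) holds, and (ii) follows from
\[
\det\Psi(s,0)=\det(sI-A+KC)/\det(sI-A).
\]
By (iii), every zero of $q$ in $\mathcal X$ is a zero of $\psi$. Coprime
polynomials in two variables have finitely many common zeros, which proves
(iv).
\end{proof}

\subsection{Delays without a bound}

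\begin{theorem}\label{thm-nec}
Suppose that Problem \ref{prob} is solved for an unbounded delay set $\cT$.
Then $b_\lambda<\infty$ for all $\lambda\in\Lambda$. If $\cT$ is also closed
under addition, then every agent uses at least $r^*$ delayed channels.
\end{theorem}

\begin{proof}
Take $\psi$, $q$ and $r$ from Lemma \ref{lem-red}, and fix $\lambda\in\Lambda$.
Write $q=(s-\lambda)^l\tilde q$ with $\tilde q(\lambda,\cdot)\not\equiv0$.

\textbf{Step 1.} We show that $\tilde q(\lambda,0)\ne0$. Suppose otherwise. The
polynomial $\tilde q(\cdot,0)$ is monic, so it has finitely many zeros. By
Lemma \ref{lem-roots}, there are $s_0\in\partial\U$ near $\lambda$ and $x_0$
such that
\[
\tilde q(s_0,0)\ne0,\qquad \tilde q(s_0,x_0)=0,\qquad 0<|x_0|<1 .
\]
Choose delays $t_k\to\infty$ in $\cT$ such that $\delta_{t_k}(s_0)$ converges,
say to $\theta$. For $\varsigma\in\C$, let $s_k(\varsigma)=s_0+\varsigma/t_k$ in
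continuous time and $s_k(\varsigma)=s_0e^{\varsigma/t_k}$ in discrete time.
Then $\delta_{t_k}(s_k(\varsigma))=\delta_{t_k}(s_0)e^{-\varsigma}$, and
therefore
\[
\tilde q\big(s_k(\varsigma),\delta_{t_k}(s_k(\varsigma))\big)
\longrightarrow\tilde q(s_0,\theta e^{-\varsigma})
\]
locally uniformly in $\varsigma$. The limit is not identically zero, and it has
a zero $\varsigma_0$ with $\re\varsigma_0=-\log|x_0|>0$. By Hurwitz's theorem,
the functions on the left have zeros $\varsigma_k\to\varsigma_0$. For large
$k$, the points $s_k(\varsigma_k)$ lie in the interior of $\U$. They converge
to the boundary point $s_0$, so infinitely many of them are distinct. This
contradicts (iv).

\textbf{Step 2.} Expand $\psi=\sum_\nu\psi_\nu(x)(s-\lambda)^\nu$. By Step 1
and (ii), we have $l\ge\mu_\lambda\ge1$ and
\begin{equation}\label{nonzero}
\psi_{l-\mu_\lambda}(0)\ne0 .
\end{equation}
By (iii),
\begin{equation}\label{flat}
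\psi(s,\delta_\tau(s))=O((s-\lambda)^l)\qquad\text{for every }\tau\in\cT .
\end{equation}
In particular, $\psi_0$ vanishes on $\Theta_\lambda$. Since $s-\lambda$ divides
$q$, it does not divide $\psi$, so $\psi_0\not\equiv0$. Hence $b_\lambda\le r$.

\textbf{Step 3.} Let $\cT$ be closed under addition. Then $\Theta_\lambda$ is
the group of $b_\lambda$-th roots of unity. Each $\theta\in\Theta_\lambda$ is
attained by infinitely many delays, because $\tau$ and $\tau+b_\lambda\tau'$
have the same phase for all $\tau'\in\cT$. For these delays the slopes
$\delta_\tau'(\lambda)$, which equal $-\tau\theta$ or $-\tau\theta/\lambda$,
are distinct.

Let $\psi^\circ$ be the lowest nonzero homogeneous part of $\psi$ in the
variables $(s-\lambda,x-\theta)$, and let $k$ be its degree. The coefficient of
$(s-\lambda)^k$ in $\psi(s,\delta_\tau(s))$ is
$\psi^\circ(1,\delta_\tau'(\lambda))$. It is nonzero for all but finitely many
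slopes, so \eqref{flat} forces $k\ge l$. Hence $(x-\theta)^{\mu_\lambda}$
divides $\psi_{l-\mu_\lambda}$ for every $\theta\in\Theta_\lambda$. By
\eqref{nonzero} and (i), this polynomial is nonzero and has degree at most $r$.
Thus $r\ge b_\lambda\mu_\lambda$.
\end{proof}

\subsection{Delays with a known bound}

The next theorem extends the single-loop bound of \cite{middleton} to protocols
that read the delayed signal and send it through any number of channels.

\begin{theorem}\label{thm-2pi}
In continuous time, if $\cT\supseteq[0,\bar\tau)$ and
$\bar\tau\omega_{\max}\ge2\pi$, then Problem \ref{prob} has no solution.
\end{theorem}

\begin{proof}
Suppose that it has one. Take $q$ from Lemma \ref{lem-red} and put
$\omega=\omega_{\max}$. For $\nu\ge\omega$, the set $\mathcal X$ contains every
$(\jj\nu,x)$ with $|x|=1$. Hence $q(\jj\nu,\cdot)\not\equiv0$ by (iv).

Let $\Omega$ be the set of $\nu\ge\omega$ for which $q(\jj\nu,\cdot)$ has a
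zero in the open unit disc. It contains $\omega$ by (ii), it is open in
$[\omega,\infty)$ by Lemma \ref{lem-roots}, and it is bounded because $q$ is
monic in $s$. So $\nu_0=\sup\Omega$ satisfies $\nu_0>\omega$ and
$\nu_0\notin\Omega$. Choose $\nu_k\uparrow\nu_0$ and $x_k\to x_0$ with
$q(\jj\nu_k,x_k)=0$ and $|x_k|<1$. Then $q(\jj\nu_0,x_0)=0$ and $|x_0|=1$. Write
$x_0=e^{-\jj\nu_0\tau_0}$ with $0<\tau_0\le2\pi/\nu_0<\bar\tau$. Near
$(\jj\nu_0,x_0)$, define $\vartheta(s,x)=-(\log x)/s$, with the branch chosen
so that $\vartheta(\jj\nu_0,x_0)=\tau_0$.

Let $s$ run from $\jj\nu_k$ to $\jj(2\nu_0-\nu_k)$ along the half circle in
$\U$ with center $\jj\nu_0$. For large $k$, Lemma \ref{lem-roots} continues
$x_k$ to a zero $x(s)$ of $q(s,\cdot)$ along this path, and $x(s)\to x_0$
uniformly as $k\to\infty$. For $s=\jj\nu$ we have $|x|=e^{\nu\im\vartheta}$. So
$\im\vartheta<0$ at the start of the path. At the end $\im\vartheta\ge0$,
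because $2\nu_0-\nu_k\notin\Omega$. Hence $\vartheta$ is real at some point of
the path. It is close to $\tau_0$, so it belongs to $\cT$, and
$(s,x(s))\in\mathcal X$ at that point. The radii $\nu_0-\nu_k$ take infinitely
many values, which contradicts (iv).
\end{proof}

\begin{remark}
Theorems \ref{thm-nec} and \ref{thm-2pi} concern the time-invariant class
\eqref{pre}, \eqref{net}. They do not extend to time-varying modules that share
a clock, which could use $v_i=E(t)^{-1}w_i$ and $\sigma_i=CE(t)v_i^\tau$.
Theorem \ref{thm-unb} relies on all channels of an agent having the same
constant delay. We make no claim about delays inside the local loop from $z_i$
to $u_i$.
\end{remark}

\section{Examples}

The following cases have $p=1$ and apply to any agents that satisfy Assumption
\ref{ass}. The protocols in the first two are simplified versions of
\eqref{prot-unb} that can be checked by hand.

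\begin{itemize}
\item \emph{Case 1: ramps in continuous time.} Let
$A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $C=(1\ \ 0)$,
so that $r^*=2$. Use \eqref{gen} and
\[
v_{i,1}=Cw_i,\qquad v_{i,2}=\frac{2s+1}{(s+1)^2}\,v_{i,1}^\tau,\qquad
\sigma_i=2v_{i,1}^\tau-v_{i,2}^\tau .
\]
The filter equals $1-s^2/(s+1)^2$, so it passes ramps. If $Cw_i\simeq f$ for a
ramp $f$, then $\sigma_i\simeq2f(t-\tau_i)-f(t-2\tau_i)=f(t)$ for every
$\tau_i\ge0$. With one channel, as in \cite{source}, every finite bound can be
handled, but by Theorem \ref{thm-nec} no protocol handles all delays.

\item \emph{Case 2: rotations in discrete time.} Let $A$ be the rotation by
$\pi/2$ and $C=(1\ \ 0)$. Condition \eqref{old} then admits no nonzero delay.
Here $r^*=4$, and we can use \eqref{gen} with
\[
v_{i,1}=Cw_i,\qquad sv_{i,l+1}=v_{i,l}^\tau\ \ (l=1,2,3),\qquad
s\sigma_i=v_{i,4}^\tau .
\]
For large $t$ we have $\sigma_i(t)=Cw_i(t-4\tau_i-4)$. Since $A^4=I$, this
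works for every delay, and three channels do not suffice. For the rotation by
one radian, every finite bound can be handled, but no protocol handles all
delays.

\item \emph{Case 3: the target used in \cite{source}.} Its eigenvalues are $0$
and $\pm\jj$, so \eqref{old} reads $\bar\tau<\pi/2$. Theorem \ref{thm-bd} covers
every $\bar\tau<2\pi$ with the same single channel. Given in-degree bounds,
Theorem \ref{thm-non} does so without $\hat\zeta_i$. No protocol \eqref{pre},
\eqref{net} reaches $\bar\tau=2\pi$.
\end{itemize}

\section{Appendix}

\subsection{Linear systems with delays}

We recall some standard facts. See \cite[Chapters 1 and 7]{hale} for continuous
time. In discrete time they follow from the Jordan form after adding the
delayed states to the state vector.

\begin{lemma}\label{lem-delay}
Consider $sX(t)=\mathcal A_0X(t)+\sum_l\mathcal A_lX(t-\tau_l)+\mathcal Bu(t)$
with finitely many delays, and an output that is linear in the present and
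delayed states.
\begin{enumerate}
\item For $u=0$, every solution is the sum of a persistent solution and an
exponentially decaying solution. The system is exponentially stable if
$\det(sI-\mathcal A_0-\sum_l\delta_{\tau_l}(s)\mathcal A_l)$ has no zero in
$\U$.
\item Let the system be exponentially stable with transfer matrix $H$, and let
$f$ be persistent. If $u\simeq f$, the output is $\simeq H(s)f$. For $u=f$
there is a persistent solution, the steady state, with output $H(s)f$.
\item A persistent signal that tends to zero, or is square integrable (square
summable) on $t\ge0$, vanishes identically.
\end{enumerate}
\end{lemma}

\subsection{Continuity of roots}

The next lemma combines the Weierstrass preparation theorem with the continuous
selection of roots along a path \cite[Chapter II, \S5.2]{kato}.

\begin{lemma}\label{lem-roots}
Let $q\in\C[s,x]$, $q(s_0,x_0)=0$ and $q(s_0,\cdot)\not\equiv0$. For every
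sufficiently small disc $\mathcal V$ centered at $x_0$, there is a disc
$\mathcal W$ centered at $s_0$ such that $q(s,\cdot)$ has a zero in
$\mathcal V$ for each $s\in\mathcal W$. Each such zero can be followed
continuously, inside $\mathcal V$, along any path in $\mathcal W$.
\end{lemma}

\subsection{A low-gain filter}

The idea of making a closed-loop transfer function avoid a forbidden set goes
back to Khargonekar and Tannenbaum \cite{khargonekar}. We combine it with
low-gain localization at the target frequencies, as in \cite{wang,liu}.

\begin{lemma}\label{lem-Q}
If $\cT$ is bounded and no $\Theta_\lambda$ is dense in the unit circle, there
is a stable strictly proper rational function $Q$ satisfying \eqref{Qprop}. It
can be chosen real, except possibly in discrete time when $-1\in\Lambda$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\Theta_\lambda^{cl}$ be the closure of $\Theta_\lambda$.
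We construct polynomials $\phi_\lambda$ such that $\phi_\lambda(0)=0$,
$(1-x)^n$ divides $1-\phi_\lambda(x)$, and
\begin{equation}\label{avoid}
1-\phi_\lambda(x)+\theta\phi_\lambda(x)\ne0
\qquad\text{for }|x|\le1,\ \theta\in\Theta_\lambda^{cl}.
\end{equation}
Condition \eqref{avoid} says that $\phi_\lambda$ avoids the set
$Z_\lambda=\{1/(1-\theta):\theta\in\Theta_\lambda^{cl},\ \theta\ne1\}$. This is
a proper closed subset of the line $\re x=1/2$. Choose a real $\kappa_\lambda$
with $\frac12+\jj\kappa_\lambda\notin Z_\lambda$. For non-real $\lambda$ we can
take $\kappa_{\bar\lambda}=-\kappa_\lambda$. For $\lambda=0$ in continuous time
and $\lambda=1$ in discrete time, $Z_\lambda$ is empty and we take
$\kappa_\lambda=0$.

Put $g_\lambda(x)=x+4\jj\kappa_\lambda x(1-x)$. On $[0,1]$ its real part is
$x$, so $g_\lambda([0,1])$ meets the line only at
$\frac12+\jj\kappa_\lambda$. Hence
\[
\mathcal O=\{x:\ g_\lambda(1-(1-x)^n)\notin Z_\lambda
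\text{ for all }\lambda\in\Lambda\}
\]
is an open neighborhood of $[0,1]$. For $0<\rho<1$, let $\ell=-\log(1-\rho)$
and $h_\rho(x)=-\log(1-\rho x)/\ell$. Then $h_\rho(0)=0$, $h_\rho(1)=1$, and
\[
-\frac{\log2}{\ell}\le\re h_\rho(x)\le1,\qquad
|\im h_\rho(x)|\le\frac{\pi}{2\ell}\qquad\text{for }|x|\le1 .
\]
For $\rho$ close to $1$, the function $h_\rho$ therefore maps the closed unit
disc into $\mathcal O$. So does the real polynomial $h$ obtained by dividing a
Taylor polynomial of $h_\rho$ at $0$, of high enough degree, by its value at
$1$. Now $\phi_\lambda=g_\lambda(1-(1-h)^n)$ has the required properties.

\textbf{Step 2.} For $0<\eps<1$, let $W_\lambda(s)=\eps/(s-\lambda+\eps)$ in
continuous time and $W_\lambda(s)=\eps/(s/\lambda-1+\eps)$ in discrete time.
Then $W_\lambda$ is stable and strictly proper, $W_\lambda(\lambda)=1$, and
$|W_\lambda|\le1$ on $\U$. Define
\[
Q=1-\prod_{\lambda\in\Lambda}\big(1-\phi_\lambda(W_\lambda)\big).
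\]
This function is stable and strictly proper, it equals $1+O_\lambda$, and it is
real in the cases claimed.

Suppose that the infimum in \eqref{Qprop} is zero for arbitrarily small $\eps$.
Then there are $\eps_k\to0$, $s_k\in\U$ and $t_k\in\cT$ such that the
corresponding filters $Q_k$ satisfy
\begin{equation}\label{contra}
1-Q_k(s_k)+\delta_{t_k}(s_k)Q_k(s_k)\to0 .
\end{equation}
After passing to a subsequence, either $s_k$ stays away from $\Lambda$, or
$s_k\to\lambda\in\Lambda$. In the first case $Q_k(s_k)\to0$. Since
$|\delta_{t_k}(s_k)|\le1$, the limit in \eqref{contra} is then $1$. In the
second case $W_{\lambda'}(s_k)\to0$ for $\lambda'\ne\lambda$. Along a further
subsequence, $W_\lambda(s_k)\to x$ with $|x|\le1$ and, because $\cT$ is
bounded, $\delta_{t_k}(s_k)\to\theta\in\Theta_\lambda^{cl}$. The limit in
\eqref{contra} is then nonzero by \eqref{avoid}. Both cases are contradictory,
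so \eqref{Qprop} holds for all small $\eps$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{barkai} G.~Barkai and I.-C.~Mor\u{a}rescu. How network perturbations
distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913,
2026.

\bibitem{cao} Y.~Cao, W.~Yu, W.~Ren, and G.~Chen. An overview of recent
progress in the study of distributed multi-agent coordination. \emph{IEEE
Trans. Industrial Informatics}, 9(1):427--438, 2013.

\bibitem{hale} J.K.~Hale and S.M.~Verduyn Lunel. \emph{Introduction to
Functional Differential Equations}. Springer, 1993.

\bibitem{jiang} W.~Jiang, K.~Liu, and T.~Charalambous. Multi-agent consensus
with heterogeneous time-varying input and communication delays in digraphs.
\emph{Automatica}, 135:109950, 2022.

\bibitem{kamen} E.W.~Kamen. Linear systems with commensurate time delays:
stability and stabilization independent of delay. \emph{IEEE Trans. Aut.
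Contr.}, 27(2):367--375, 1982.

\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}.
Springer, second edition, 1976.

\bibitem{khargonekar} P.P.~Khargonekar and A.~Tannenbaum. Non-Euclidian metrics
and the robust stabilization of systems with parameter uncertainty. \emph{IEEE
Trans. Aut. Contr.}, 30(10):1005--1013, 1985.

\bibitem{liu} Z.~Liu, D.~Nojavanzadeh, D.~Saberi, A.~Saberi, and
A.A.~Stoorvogel. Regulated state synchronization for homogeneous networks of
non-introspective agents in presence of input delays: a scale-free protocol
design. arXiv:2001.02117, 2020.

\bibitem{noncollab} Z.~Liu, A.~Saberi, and A.A.~Stoorvogel. Scale-free
non-collaborative linear protocol design for a class of homogeneous multi-agent
systems. \emph{IEEE Trans. Aut. Contr.}, 69, 2024.

\bibitem{middleton} R.H.~Middleton and D.E.~Miller. On the achievable delay
margin using LTI control for unstable plants. \emph{IEEE Trans. Aut. Contr.},
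52(7):1194--1207, 2007.

\bibitem{miller} D.E.~Miller and D.E.~Davison. Stabilization in the presence of
an uncertain arbitrarily large delay. \emph{IEEE Trans. Aut. Contr.},
50(8):1074--1089, 2005.

\bibitem{source} D.~Nojavanzadeh, Z.~Liu, A.~Saberi, and A.A.~Stoorvogel.
Scale-free protocol design for output synchronization of heterogeneous
multi-agent subject to unknown, non-uniform and arbitrarily large input delays.
arXiv:2004.13014, 2020.

\bibitem{olfati} R.~Olfati-Saber and R.M.~Murray. Consensus problems in
networks of agents with switching topology and time-delays. \emph{IEEE Trans.
Aut. Contr.}, 49(9):1520--1533, 2004.

\bibitem{proskurnikov} A.V.~Proskurnikov and M.~Mazo Jr. Simple synchronization
protocols for heterogeneous networks: beyond passivity (extended version).
arXiv:1703.02937, 2017.

\bibitem{scardovi} L.~Scardovi and R.~Sepulchre. Synchronization in networks of
identical linear systems. \emph{Automatica}, 45(11):2557--2562, 2009.

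\bibitem{smith} O.J.M.~Smith. Closer control of loops with dead time.
\emph{Chemical Engineering Progress}, 53(5):217--219, 1957.

\bibitem{steinbuch} M.~Steinbuch. Repetitive control for systems with uncertain
period-time. \emph{Automatica}, 38(12):2103--2109, 2002.

\bibitem{tian} Y.-P.~Tian and C.-L.~Liu. Consensus of multi-agent systems with
diverse input and communication delays. \emph{IEEE Trans. Aut. Contr.},
53(9):2122--2128, 2008.

\bibitem{wang} X.~Wang, A.~Saberi, A.A.~Stoorvogel, H.F.~Grip, and T.~Yang.
Consensus in the network with uniform constant communication delay.
\emph{Automatica}, 49(8):2461--2467, 2013.

\bibitem{wei} Y.~Wei and Z.~Lin. Regulation of linear input delayed systems
without delay knowledge. \emph{SIAM J. Control Optim.}, 57(2), 2019.

\bibitem{wieland} P.~Wieland, R.~Sepulchre, and F.~Allg\"ower. An internal
model principle is necessary and sufficient for linear output synchronization.
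\emph{Automatica}, 47(5):1068--1074, 2011.

\bibitem{yang} T.~Yang, A.~Saberi, A.A.~Stoorvogel, and H.F.~Grip. Output
synchronization for heterogeneous networks of introspective right-invertible
agents. \emph{Int. J. Robust Nonlinear Control}, 24(13):1821--1844, 2014.

\bibitem{zhang} M.~Zhang, A.~Saberi, and A.A.~Stoorvogel. Synchronization in a
network of identical continuous- or discrete-time agents with unknown
nonuniform constant input delay. \emph{Int. J. Robust Nonlinear Control}, 28,
2018.

\end{thebibliography}
\end{document}
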